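# HOW FAR FROM LOG OPTIMAL CAN COMPETITIVE INVESTMENT BE?

Claude

*Autonomous unpublished manuscript*

Each of $n$ investors has one unit of capital, may exchange it for a fair gamble, and invests the proceeds in a common market. Prizes are awarded by rank. A suitable gamble followed by the log optimal portfolio is always an equilibrium, as Bell and Cover showed for $n=2$. We ask how much growth the *other* equilibria can give up.

If the prizes are convex in rank, the investors' aggregate portfolio is log optimal in every symmetric equilibrium. In general it need not be. Its largest possible shortfall in expected log return, over all markets, prize schedules and Nash equilibria, is
$$\ln n-\ln\ln n+O(1).$$
For large $n$ this is attained, up to the $O(1)$ term, by a symmetric equilibrium in a finite market in which only the investor who finishes last is penalized.

## 1. Introduction.

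A market is a random vector $X=(X_1,\dots,X_m)\ge0$ of stock returns with known distribution. For $a\ge 0$ in $\mathbb R^m$ write $|a|=\sum a_j$. A *portfolio* is a vector $b\ge0$ with $|b|=1$. We assume throughout that $\sup_bE\ln b'X$ is finite. Let $b^*$ attain the supremum, and put $S^*=b^{*\prime}X$. This portfolio maximizes the growth rate of capital in repeated independent investment (Kelly (1956), Breiman (1961)). It satisfies $S^*>0$ a.s. and
$$E(X_j/S^*)\le1,\qquad j=1,\dots,m \tag{1}$$
(Bell and Cover (1980), equations (6) and (7)).

Bell and Cover (1980) found that $b^*$ also solves a one-period game. If each of two investors wants only to finish ahead of the other, it is optimal to exchange the initial unit for an amount uniform on $[0,2]$ and to invest that amount in $b^*$. They allowed the portfolio itself to be random, and observed that their solution does not need this freedom.

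The result was extended to other functions of the ratio of the two fortunes by Bell and Cover (1988), and to continuous time by Garivaltis (2019). Ramdas (2026, Theorem 3.2) proved a converse: if a uniform gamble followed by a fixed portfolio wins at least half the time against every portfolio, then that portfolio is log optimal.

For $n$ players, the game with fair gambles and no stocks is well understood. Myerson (1993) found its symmetric equilibrium for general prizes. (See also Anderson (2012), Wagman and Conitzer (2012), Seel and Strack (2013), Alpern and Howard (2017), and Nutz and Zhang (2022).) Strack (2016) studied the welfare cost of such gambling by fund managers.

These results suggest that competition, whatever side bets it provokes, directs capital to the right stocks. Against this stands the argument of Keynes (1936, Chapter 12) that managers who fear to fail alone will follow convention, which Scharfstein and Stein (1990) formalized using uncertainty about managers' ability. In the game of Bell and Cover the investors are identical and know the same things. We ask two questions about it, which we have not found treated for general policies and prizes.

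Q1. Must an equilibrium be log optimal, once the investors' private randomization is averaged out?

Q2. If not, how much growth can be lost?

The second question asks for a price of anarchy in the sense of Koutsoupias and Papadimitriou (1999).

The tournament is defined in §2. In §3 we show that the answer to Q1 is yes for symmetric equilibria, provided that the prizes are convex or that only the amount of capital is randomized. In §4 we bound the loss in every equilibrium, and in §§5 and 6 we construct equilibria that meet the bound up to an additive constant. They depend on the random choice of portfolio that was superfluous for Bell and Cover. A three-player example in §7 shows that symmetry cannot be dropped in §3.

## 2. The investment tournament.

A *holding* is a random vector $A\ge0$ in $\mathbb R^m$ with finite *cost* $E|A|$. A *policy* is a holding of cost 1. Players $1,\dots,n$, where $n\ge2$, choose policies $B_1,\dots,B_n$, independent of each other and of $X$, and obtain fortunes $S_i=B_i'X$. The player with the $k$th largest fortune receives $v_k$, where
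$$1=v_1\ge v_2\ge\dots\ge v_n=0.$$
Ties are broken uniformly at random. In an *equilibrium*, no player can raise his expected prize by changing his policy. An equilibrium is *symmetric* if the $B_i$ have the same distribution.

The *aggregate portfolio* and its *growth deficit* are
$$\bar b=\frac1n\sum_i EB_i,\qquad \Gamma=E\ln\frac{S^*}{\bar b'X}\ \ge0 .$$
Thus $\Gamma$ measures only the misallocation of capital among stocks. By Jensen's inequality, the realized average fortune $\bar S=n^{-1}\sum S_i$ loses at least as much.

Put $\Delta_k=v_k-v_{k+1}$ for $1\le k<n$, and let $\mu=n^{-1}\sum v_k=n^{-1}\sum k\Delta_k$ be the mean prize. A player who beats each opponent independently with probability $u$ expects
$$\psi(u)=\sum_{k=1}^n v_k\binom{n-1}{k-1}u^{n-k}(1-u)^{k-1}.$$
This polynomial increases strictly from 0 to 1 on $[0,1]$ and has integral $\mu$. It is convex whenever $\Delta_1\ge\Delta_2\ge\cdots$, in particular when the winner takes all.

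Myerson's equilibrium gamble is $W^*=\psi(\xi)/\mu$, with $\xi$ uniform on $[0,1]$. Its distribution function $G^*$ satisfies
$$\psi(G^*(r))=\min\{\mu r,1\},\qquad r\ge0. \tag{2}$$
For $n=2$, $W^*$ is uniform on $[0,2]$.

Fair gambles give capital a price. The following multiplier argument is standard in gambling contests (see Feng and Hobson (2015)).

**LEMMA 1.** *Let player $i$ have expected prize $u_i$ in an equilibrium. There is $\lambda_i\in[0,u_i]$ such that any holding $A$, independent of $X$ and of the other players' policies, would earn him at most*
$$u_i+\lambda_i(E|A|-1).$$

PROOF. The supremum of his expected prize over holdings of cost $c$ is concave in $c\ge0$, because holdings can be mixed at random. It is nonnegative and equals $u_i$ at $c=1$. Let $\lambda_i$ be the slope of a supporting line there. Nonnegativity at $c=0$ and as $c\to\infty$ gives $0\le\lambda_i\le u_i$. ∎

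## 3. When competition forces log optimality.

**THEOREM 1.** *Consider the following property of a policy $B$:*
$$B'X/S^*\text{ is independent of }X\text{ and is distributed as }W^*. \tag{3}$$

(a) *For any prizes, a policy with property (3), such as $W^*b^*$, is a symmetric equilibrium with $\Gamma=0$.*

(b) *If $\psi$ is convex, every symmetric equilibrium has property (3).*

(c) *For any prizes, every symmetric equilibrium of the form $Wb$, with $b$ a nonrandom portfolio, has property (3).*

PROOF. In a symmetric profile each player expects $\mu$. By (1), the ratio $\rho=B'X/S^*$ of any policy satisfies $E\rho\le1$.

(a) This is the argument of Bell and Cover. By (2), a deviation with ratio $\rho$ earns $E\min\{\mu\rho,1\}\le\mu$. Also (3) gives $\bar b'X=S^*EW^*=S^*$.

(b) Let $G_X$ be the conditional distribution function of the equilibrium ratio $\rho$ given $X$. By (2), $\psi'(G^*)\,dG^*=\mu\,dr$ on $(0,1/\mu)$. Bounding $\psi$ below by its tangent at $G^*(r)$, we find that the deviation $W^*b^*$ earns
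$$E\int\psi(G_X)\,dG^*\ \ge\ \mu+\mu E\int_0^{1/\mu}(G_X-G^*)\,dr\ =\ \mu+\mu\bigl(1-E\min\{\rho,1/\mu\}\bigr)\ \ge\ \mu .$$
Equality must hold throughout. In particular $\rho\le1/\mu$ a.s. If the polynomial $\psi$ is not linear, it is strictly convex, and so $G_X=G^*$ a.s.

There remains the case $\psi(u)=u$, in which $\mu=\frac12$ and $\rho\le2$. Let $\tilde\rho$ be an opponent's ratio. The holding $B+tb^*$ earns at least $P(\tilde\rho<\rho+t)$, and by Lemma 1 at most $(1+t)/2$. Since $\rho$ and $\tilde\rho$ are exchangeable,
$$P(|\rho-\tilde\rho|<t)\le t,\qquad t>0.$$
The function $g_h(r)=(G_X(r)-G_X(r-h))/h$ is a density on $[0,2+h]$, and
$$E\int g_h^2=h^{-2}E(h-|\rho-\tilde\rho|)_+\le h^{-2}\int_0^ht\,dt=\tfrac12 .$$
Therefore
$$E\int_0^{2+h}\Bigl(g_h-\frac1{2+h}\Bigr)^2\le\frac12-\frac1{2+h}\longrightarrow0\qquad(h\to0).$$
The law with density $g_h$ converges weakly to $G_X$. Hence $G_X$ is a.s. uniform on $[0,2]$.

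(c) Put $S=b'X$. Adding $tb^*$ to one's policy gains at least $(1-\mu)P(S=0)$ for every $t>0$. By Lemma 1, $S>0$ a.s.

Let $H(r)$ be the expected prize of the holding $rb$. Lemma 1 gives $H(r)\le\mu+\lambda_1(r-1)$, with equality a.s. at $r=W$ because $EH(W)=\mu$. At an atom $r$ of $W$ we would have $H(r+)>H(r)$, which is impossible. Thus $W$ has no atoms, and $\mu+\lambda_1(W-1)=H(W)$ is distributed as $\psi(\xi)$. Since $\psi(\xi)$ takes values near 0, while $W\ge0$ and $\lambda_1\le\mu$, we get $\lambda_1=\mu$. So $W$ is distributed as $W^*$.

Let $Y=S^*/S$. By (2) and Lemma 1, the holding $b+tb^*$ earns
$$E\min\{\mu(1+tY),1\}\le\mu(1+t).$$
Subtract $\mu$, divide by $\mu t$, and let $t\downarrow0$ to obtain $EY\le1$. By (1), also $E(1/Y)\le1$. Since $Y+1/Y\ge2$ with equality only at 1, we conclude that $Y=1$ a.s. ∎

**COROLLARY 1.** *In the two-person game, with ties split evenly, the optimal policies are exactly those for which $B'X/S^*$ is uniform on $[0,2]$ and independent of $X$.*

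PROOF. In a symmetric two-person constant-sum game, $B$ is optimal if and only if $(B,B)$ is an equilibrium. ∎

REMARK 1. Part (c) rules out the obvious kind of herding. However much the players fear last place, they cannot symmetrically settle on one inferior portfolio.

## 4. A bound for every equilibrium.

We next sum the gains from simple deviations over all players, as is usual in bounding a price of anarchy (Roughgarden (2015)).

**THEOREM 2.** *There is an absolute constant $C$ such that, for all $n\ge3$, all markets, all prizes and all equilibria,*
$$P(S^*>c\bar S)\le 2n/c\quad(c>0),\qquad\qquad \Gamma\le\ln n-\ln\ln n+C .$$

PROOF. Put $\tau(c)=P(S^*>c\bar S)$ and $\theta=\sum\lambda_i/(n\mu)\in[0,1]$. A player collects $\Delta_k$ for each $k$ such that he is among the top $k$.

Fix $w>0$. On the event $wS^*>n\bar S/k$, fewer than $k$ of the equilibrium fortunes reach $wS^*$. On this event, a lone deviator who holds at least $wb^*$ is among the top $k$.

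Let a player add $wb^*$ to his policy. His rank cannot worsen, and $n-k$ players were outside the top $k$. Summing Lemma 1 over the players gives
$$\sum_k(n-k)\Delta_k\,\tau\Bigl(\frac n{kw}\Bigr)\le n\mu\theta w. \tag{4}$$
If instead he replaces his policy by $wb^*$, the same summation gives
$$\sum_k\Delta_k\,\tau\Bigl(\frac n{kw}\Bigr)\le\mu(1-\theta+\theta w). \tag{5}$$

Let $N_j=\sum_{k\ge j}(n-k)\Delta_k$ and $r_j=n/((n-j)(n-j+1))$ for $1\le j<n$. Taking $w=n/(jc)$ in (4) gives $N_j\tau(c)\le n^2\mu\theta/(jc)$. Since $\sum_{j\le k}r_j=k/(n-k)$, we have $\sum r_jN_j=n\mu$. Moreover,
$$\sum_j\frac{r_j}j=\sum_j\frac1{j(n-j+1)}+\sum_j\frac1{(n-j)(n-j+1)}\le2 .$$
It follows that $\tau(c)\le2n\theta/c$, which proves the first assertion.

By Jensen's inequality, $\Gamma\le E\ln^+(S^*/\bar S)=\int_1^\infty\tau(c)\,dc/c$. Hence, for every $a\ge1$,
$$\Gamma\le\ln a+\tau(a)\ln^+(2n\theta/a)+1. \tag{6}$$
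In particular $\Gamma\le1+\ln 2n$, so we may assume $n\ge144$. If $\tau(n^{3/4})<\frac12$, then (6) gives $\Gamma\le\frac78\ln n+2$, which is enough. Suppose then that $\tau(n^{3/4})\ge\frac12$.

Taking $w=n^{1/4}$ in (5) gives $\mu\ge\frac12n^{-1/4}$. The terms with $k<2n^{1/4}$ therefore contribute at most $2n^{-3/4}\le4n^{-1/2}\mu$ to $\mu=\sum k\Delta_k/n$. Now (5) with $w=\frac12$ shows that some $k\ge2n^{1/4}$ satisfies
$$\tau(2n/k)\le\frac kn\cdot\frac{1-\theta/2}{1-4n^{-1/2}} .$$
The left side is at least $\frac12$, so $k\ge n/3$. Consequently $\tau(6)\le1-\theta/2+6n^{-1/2}$, and (6) with $a=6$ gives
$$\Gamma\le(1-\theta/2)\ln^+(n\theta)+O(1).$$
Put $z=\theta\ln n$. If $z\le1$, the first term is at most $\ln(n/\ln n)$. If $z>1$, then $\ln(n\theta)\ge\frac12\ln n$, and the first term is at most $\ln(n/\ln n)+\ln z-z/4$. Since $\ln z-z/4$ is bounded above, the theorem follows. ∎

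**COROLLARY 2.** *If the top $k$ players receive equal prizes and the rest nothing, every equilibrium has $\Gamma\le1+\ln\frac n{n-k}$.*

PROOF. Here (4) gives $\tau(c)\le n/((n-k)c)$. Integrate as in (6). ∎

Among these tournaments, then, a large deficit requires a small proportion of losers. We shall use a single loser.

## 5. A digression on infinitely many stocks.

In this section and the next, $v_1=\dots=v_{n-1}=1$. Each player minimizes his probability of finishing last. It is convenient to work first with so many stocks that no two players pick the same one.

A *model* consists of finitely many *scenarios* with given probabilities. Each scenario specifies a number $R\ge0$ and a distribution on $[0,\frac12]$ whose distribution function is $C^\infty$ on $\mathbb R$. Given the scenario, $D,D_1,D_2,\dots$ are independent with this distribution. Stock 0 returns $R$, and stock $i\ge1$ returns $1-D_i$. Dependence on the scenario is suppressed, and $E$ includes the average over scenarios.

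If the opponents hold one unit each of $n-1$ fresh stocks, a fortune $1-z$ is last with probability
$$L(z)=P(D\le z\mid\text{scenario})^{n-1}.$$
In each scenario, $L(D)$ has mean $1/n$.

Describe a nonrandom holding by $(t,y,w)$. It has $w$ units of stock 0 and $(1-y)t_i$ units of stock $i$. Here $t$ is a finite probability vector, labelled so that $t_1$ is its largest entry. Put
$$\beta=1-t_1,\qquad T=\sum t_iD_i,\qquad Z=T+y(1-T)-wR .$$
The holding costs $1-y+w$ and returns $1-Z$. Define
$$\lambda=E\,L'(D)(1-D),\qquad f(t,y,w)=EL(Z)-\lambda(y-w).$$
Thus $f$ is the chance of being last plus a charge for extra capital. Call the model *stable* if $\lambda>1/n$ and, for some $\kappa>0$,
$$f(t,y,w)\ge\frac1n+\kappa(\beta+y^2+w)\qquad\text{for all }t,\ |y|\le1,\ 0\le w\le2. \tag{7}$$
Equality holds at $(e_1,0,0)$, the holding of one unit of stock 1.

**LEMMA 2.** *Given a stable model, there is a market with finitely many outcomes and stocks $0,1,\dots,m$ such that $X_0$ is distributed as $R$, such that $\frac14\le X_i\le1$ for $i\ge1$, and such that some symmetric equilibrium never holds stock 0.*

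PROOF. We round the returns to a geometric lattice and use a small gamble to fill the gaps. In this proof, implied constants depend only on the model and on $n$.

*The market.* Let $Y=1-D$ have conditional distribution function $G$ and density $g$. Put $\varphi(u)=(1-u)^{n-1}$ and $K(r)=\varphi(G(r))=L(1-r)$. Then $\lambda=-E\,YK'(Y)$. Let $1/h$ be a large integer, and set
$$q=e^h,\qquad m=h^{-3},\qquad G_k=\lfloor mG(q^k)\rfloor/m,\qquad p_k=G_{k+1}-G_k\qquad(k\in\mathbb Z).$$
Given the scenario, let $X_0=R$, and let $X_1,\dots,X_m$ be a uniformly random arrangement of a list containing $mp_k$ copies of $q^k$ for each $k$. These returns lie in $[\frac14,1]$, and $O(1/h)$ of the $p_k$ are nonzero.

We may couple the $X_i$ to the $Y_i=1-D_i$ by arranging them in the same order. Then $m^{-1}\sum_{i\ge1}|X_i-Y_i|$ is the $L^1$ distance between the two empirical distribution functions. By exchangeability,
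$$E|X_i-Y_i|=O(h+m^{-1/2})=O(h). \tag{8}$$

*The strategy.* For $0\le x\le1$ put
$$\Phi(x)=E\sum_kp_k\varphi(G_k+p_kx),\qquad \omega_k(x)=-p_k\varphi'(G_k+p_kx).$$
Uniformly in $k$ and $x$,
$$p_k=hq^kg(q^k)+O(h^2),\qquad\omega_k(x)=-hq^kK'(q^k)+O(h^2).$$
Therefore $-\Phi'(x)=E\sum p_k\omega_k(x)=h\lambda+O(h^2)$. Put
$$\tilde\lambda=\frac{\Phi(0)-\Phi(1)}{q-1}=\lambda+O(h),$$
and define a continuous distribution function $F$ on $[1,q]$ by
$$\Phi(F(z))=\Phi(0)-\tilde\lambda(z-1). \tag{9}$$
Its density is $F'=(1+O(h))/h$.

Let each player draw $W\sim F$ and buy $W$ units of one stock, chosen uniformly from $1,\dots,m$. Given the market outcome, a fortune $q^kz$ with $1\le z\le q$ is last against $n-1$ such opponents with probability
$$\tilde K(q^kz)=\varphi(G_k+p_kF(z)).$$
The function $\tilde K$ is continuous and piecewise smooth. By the estimates above,
$$\tilde K=K+O(h),\qquad \tilde K'=K'+O(h)\quad\text{off the lattice}. \tag{10}$$

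Let $\tilde f(t,y,w)$ be the probability that a holding is last in this market, minus $\tilde\lambda(y-w)$. By (9), $\tilde f=\Phi(0)=1/n+O(h)$ at all the holdings used by the proposed strategy.

It suffices to prove that $\tilde f\ge\Phi(0)$ everywhere. For then the strategy is a best reply among holdings of cost $EW$. Ranks are unchanged when all holdings are divided by $EW$, so this division yields the required equilibrium.

*Distant holdings.* If the cost is at least 2, then $\tilde f\ge\tilde\lambda>\Phi(0)$ for small $h$. On the remaining holdings, (8) and (10) give $\tilde f=f+O(h)$ uniformly. Fix a small $\zeta>0$. By (7), for all small $h$ we have $\tilde f>\Phi(0)$ whenever $\beta+|y|+w>\zeta$.

*Nearby holdings.* Suppose $\beta+|y|+w\le\zeta$. The returns of $(t,y,w)$ and $(e_1,y,0)$ differ by
$$(1-y)\sum_{i>1}t_i(X_i-X_1)+wR=O(\beta+w).$$
Integrating $\tilde K'$ between them and using (8) and (10), we obtain
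$$\tilde f(t,y,w)-\tilde f(e_1,y,0)=A_1\beta+A_2w+O\bigl((\zeta+h)(\beta+w)\bigr),$$
where $A_1=E\,K'(Y_1)(Y_2-Y_1)$ and $A_2=E\,K'(Y_1)R+\lambda$. These are the right derivatives of $f$ in $\beta$ and $w$ at $(e_1,0,0)$, so both are at least $\kappa$. For small $\zeta$ and $h$, the difference is nonnegative.

It remains to consider $a=1-y$ units of a single stock. Write $a=q^jz$ with $1<z<q$, and put $x=jh=O(\zeta+h)$. The probability of being last is $E\sum_kp_{k-j}\varphi(G_k+p_kF(z))$. Differentiating this and (9) gives
$$\frac{d\tilde f}{da}=F'(z)\,E\sum_k(p_k-q^{-j}p_{k-j})\,\omega_k(F(z)).$$
For $j\ne0$ we have $h\le|x|$, and
$$\begin{aligned}p_k-q^{-j}p_{k-j}&=\int_{q^k}^{q^{k+1}}\bigl[g(r)-e^{-2x}g(e^{-x}r)\bigr]dr+O(h^3)\\&=xhq^k\bigl[2g(q^k)+q^kg'(q^k)\bigr]+O(x^2h).\end{aligned}$$
Hence
$$\frac{d\tilde f}{da}=A_3x+O(x^2),\qquad A_3=-E\int(2g+rg')\,rK'\,dr .$$
The derivative of $EK(aY)$ is $a^{-2}E\int rK'(r)g(r/a)\,dr$, so $A_3$ is its second derivative at $a=1$. By (7), $A_3\ge2\kappa$. For small $\zeta$ and $h$, therefore, $d\tilde f/da$ has the sign of $j$. Since $\tilde f$ is continuous, its minimum over $|1-a|\le\zeta$ is its value $\Phi(0)$ on $[1,q]$.

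Choosing first $\zeta$ and then $h$ completes the proof. ∎

## 6. The fear of finishing last.

**THEOREM 3.** *Let $v_1=\dots=v_{n-1}=1$ and $v_n=0$. There is an absolute constant $C$ such that, for all sufficiently large $n$, some market with finitely many stocks and outcomes has a symmetric equilibrium with*
$$\Gamma\ge\ln n-\ln\ln n-C .$$

The plan is as follows. Stock 0 usually pays on the order of $n/\ln n$, but is worthless with probability of order $1/\ln n$. A large position in it is therefore too dangerous. A very small position does not help, because it pays only when the last player is far behind. Diversifying among the other stocks does not help either, because it exposes a player to more accidents.

PROOF. We construct a stable model. In each scenario we specify $L$, and $D$ then has distribution function $L^{1/\nu}$, where $\nu=n-1$. Within a scenario,
$$ED\le\frac1\nu\int_0^{1/2}|\ln L|,\qquad \text{the density of }D\text{ is }\frac1\nu L^{1/\nu-1}L'\le\frac{L'}{\nu L},\qquad E[L(D);D\le z]\le\frac{L(z)}n. \tag{11}$$
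Below, $c$ and $C$ are positive absolute constants, $n$ is large, and $o(1)$ is uniform in the holding.

Let $\sigma=0$ on $(-\infty,0]$, let $\sigma=1$ on $[1,\infty)$, and let
$$\sigma(x)=\bigl[1+\exp\bigl(x^{-1/2}-(1-x)^{-1/2}\bigr)\bigr]^{-1},\qquad0<x<1.$$
This function is smooth and nondecreasing, and $\sigma(x)+\sigma(1-x)=1$. Both $|\ln\sigma|$ and $x\sigma'/\sigma$ are integrable on $(0,1)$, and $\sqrt x\,\sigma(x)$ is convex near 0. Since $\sigma'$ and $\sigma''$ are bounded, $\sigma(x)^2\le C\int_0^x\sigma$ and $\sigma'\le C\sqrt\sigma$.

Each $L$ below is smooth, is positive on $(0,\infty)$, and vanishes to infinite order at 0. Each ratio $L^{(k)}(z)/L(z)$ grows at most like a power of $1/z$ there. So $L^{1/\nu}$ is smooth, as required.

*Step 1. Ordinary scenarios.* For $z>0$ let
$$\ell(z)=\exp\Bigl(-\int_z^\infty\frac{1-\sigma(4x-1)}{2x}\,dx\Bigr).$$
Then $\ell$ is a multiple of $\sqrt z$ on $(0,\frac14]$ and equals 1 on $[\frac12,\infty)$. Also $\ell(tz)\ge\sqrt t\,\ell(z)$ for $0<t\le1$, and $\sqrt z\le\ell(z)\le2\sqrt z$ on $(0,1]$.

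For $0<\delta\le\frac1{16}$ put $L_\delta(z)=\sigma(z/\delta)\ell(z)$, with $L_\delta=0$ for $z\le0$. Write $E_\delta$ for expectation in such a scenario. By scaling and (11),
$$|L_\delta''|\le C\delta^{-3/2},\qquad L_\delta\text{ is convex on }(-\infty,c\delta],\qquad E_\delta D\le C/n. \tag{12}$$
We claim that, for an absolute constant $C_0$,
$$nE_\delta L_\delta(tD)\ge\sqrt t-C_0\sqrt\delta\,(1-t),\qquad0<t\le1. \tag{13}$$
Indeed,
$$L_\delta(tz)\ge\sqrt t\,L_\delta(z)-\sqrt t\,\ell(z)\bigl[\sigma(z/\delta)-\sigma(tz/\delta)\bigr],$$
and the subtracted term vanishes for $z\ge\delta/t$. If $t<\frac12$, this term is at most $\sqrt t\,L_\delta(z)$, so by (11) its mean is at most $2\sqrt\delta/n$. If $t\ge\frac12$, it is at most $C(1-t)z/\sqrt\delta$, and (11) gives $E_\delta[D;D\le2\delta]\le C\delta/n$. This proves (13).

Fix $\delta_0\le\frac1{16}$ with $C_0\sqrt{\delta_0}\le\frac1{16}$. Choose $J$ so that $\varepsilon=16^{-J-1}$ lies in $[n^{-1/20},16n^{-1/20})$. For $0\le j\le J$ put $\delta_j=16^{-j}\delta_0$, and define weights $\alpha_j$ by $\sum_{i=j}^J\alpha_i=2^{-j}$. Then, for $\varepsilon\le t\le1$,
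$$\sum_i\alpha_iL_{\delta_i}(t)\ge t,\qquad\qquad n\sum_i\alpha_iE_{\delta_i}L_{\delta_i}(tD)\ge t+\tfrac14t(1-t). \tag{14}$$
To see this, let $16^{-j-1}\le t\le16^{-j}$ and keep only the terms $i\ge j$. For these, $\delta_i\le t$ and $C_0\sqrt{\delta_i}\le\sqrt t/4$. The first sum is at least $2^{-j}\sqrt t\ge2^jt$. By (13), the second expression is at least $2^{-j}\sqrt t\,(1-\frac{1-t}4)$. For $j\ge1$ this is at least $3t/2$. For $j=0$ use $\sqrt t-t\ge\frac12\sqrt t\,(1-t)$.

*Step 2. The crash scenario.* Put $\eta=2n^{-\nu/4}$ and $L_*=\Lambda_*+\chi$, where
$$\begin{aligned}\Lambda_*(z)&=z+(2\varepsilon-z)\,\sigma(z/\varepsilon-1)+(1-2\varepsilon+\eta/2)\,\sigma(4z-1),\\ \chi(z)&=-\int_0^z\bigl(1-\sigma(x/\eta)\bigr)dx .\end{aligned}$$
The function $L_*$ is nondecreasing. It equals $\int_0^z\sigma(x/\eta)\,dx$ for $z\le\varepsilon$, and hence $z-\eta/2$ on $[\eta,\varepsilon]$. It is at most $2\varepsilon$ for $z\le\frac14$, and it equals 1 for $z\ge\frac12$.

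The function $\chi$ is convex, with $-1\le\chi'\le0$, and $\chi'=0$ on $[\eta,\infty)$. The function $\Lambda_*$ is the identity on $(-\infty,\varepsilon]$, and
$$0\le\Lambda_*'\le C,\qquad|\Lambda_*''|\le C/\varepsilon,\qquad z\Lambda_*'(z)\le C\sqrt{\Lambda_*(z)}\quad(z\ge0). \tag{15}$$
For the last bound use $\Lambda_*(z)\ge z$ on $[0,2\varepsilon]$ and $\sigma'\le C\sqrt\sigma$ on $[\frac14,\frac12]$.

Writing $P_*$ and $E_*$ for this scenario, we have
$$P_*(D\le\eta)=n^{-1/4},\qquad\frac{\ln n}{100\,n}\le E_*D\le\frac{C\ln n}n. \tag{16}$$
The lower bound follows from $E_*D\ge\frac14(1-(2\varepsilon)^{1/\nu})$. For the upper bound, use $E_*D\le\eta+\nu^{-1}\int_\eta^{1/2}|\ln L_*|$ and $L_*(z)\ge\frac12\min\{z,\varepsilon\}$ for $z\ge\eta$.

Let $Q(t)=nE_*\Lambda_*(tD)$. Then $Q\ge0$ and $Q(1)\le1+n\eta\le2$. For $\frac12\le t\le1$, (15) gives
$$Q'(t)\le Cn\bigl(E_*\sqrt{L_*(D)}+\sqrt\eta\bigr)\le C,$$
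since $E_*\sqrt{L_*(D)}=2/(n+1)$. Treating $t<\frac12$ and $t\ge\frac12$ separately, we obtain
$$Q(t)\ge tQ(1)-Ct(1-t),\qquad0\le t\le1. \tag{17}$$

*Step 3. The model.* Put $\pi=300/\ln n$. Let $\gamma\le\frac14$ be a small positive absolute constant, to be fixed in Step 5. The scenarios are as follows, with $0\le j\le J$.

| Probability | $L$ | $R$ |
|---|---|---|
| $\pi$ | $L_*$ | $0$ |
| $\pi\alpha_j$ | $L_{\delta_j}$ | $0$ |
| $(1-2\pi)\alpha_j$ | $L_{\delta_j}$ | $R_j=\gamma\pi n\delta_j^{3/2}$ |

Let $\Lambda=\Lambda_*$ in the crash scenario and $\Lambda=L$ otherwise. In every scenario $\Lambda(0)=0$ and $|\Lambda'|,|\Lambda''|\le n^{1/10}$.

We estimate $\lambda$. By (12), the ordinary scenarios contribute $O(n^{-9/10})$. In the crash scenario $L_*'$ is bounded and equals 1 on $[\eta,\varepsilon]$. Moreover $P_*(D>\varepsilon)\le E_*D/\varepsilon$, and by (11),
$$E_*[L_*'(D);D\le\eta]\le\frac1\nu\int_0^\eta\frac{(L_*')^2}{L_*}\le\frac Cn .$$
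With (16), these facts give $\lambda=\pi(1-n^{-1/4})+O(n^{-1/2})$. Hence
$$1/n<\pi/2\le\lambda\le\pi-n^{-1/3}. \tag{18}$$

We also have
$$nE\Lambda(tD)-t\,nE\Lambda(D)\ge\tfrac15t(1-t),\qquad0\le t\le1. \tag{19}$$
For $t\ge\varepsilon$ this follows from (14) and (17), since $\pi\to0$. For $t<\varepsilon$, the crash scenario alone contributes $\pi t\,nE_*D\ge3t$ to the first term, while $nE\Lambda(D)\le2$.

From here on, $t$ is again the probability vector of a holding $(t,y,w)$. We verify (7) with $\kappa=1/(14n)$.

*Step 4. Holdings with $|y|\ge n^{-1/2}$ or $\lambda w\ge2/n$.* When $R=0$ we have $Z\ge y$. Use the crash scenario if $y\le\varepsilon$, and the first part of (14) if $y\ge\varepsilon$. In either case $EL(Z)\ge\pi y_+-\eta$. By (18),
$$f-\frac1n\ge n^{-1/3}|y|+\lambda w-\frac1n-\eta\ge\frac1{2n}.$$
This suffices, since $\beta+y^2+w\le4$.

*Step 5. Holdings with $|y|<n^{-1/2}$ and $\lambda w<2/n$.* By the definition of $\lambda$, we can write $f-1/n=\mathrm{I}+\mathrm{II}+\mathrm{III}$, where
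$$\begin{aligned}\mathrm I&=E\bigl[\Lambda(T)-\Lambda(D_1)\bigr],\\ \mathrm{II}&=E\bigl[\Lambda(Z)-\Lambda(T)-y\Lambda'(D_1)(1-D_1)\bigr]+\lambda w,\\ \mathrm{III}&=\pi E_*\bigl[\chi(Z)-\chi(D_1)-y\chi'(D_1)(1-D_1)\bigr].\end{aligned}$$

To bound I, note that for $x_i\ge0$ the bound on $\Lambda''$ gives
$$\Lambda\Bigl(\sum x_i\Bigr)\ge\sum\Lambda(x_i)-n^{1/10}\sum_{i<k}x_ix_k .$$
Take $x_i=t_iD_i$. Given the scenario, the $D_i$ are independent with means at most $C\ln n/n$. Since $1-\sum t_i^2\ge\beta$, (19) yields
$$\mathrm I\ge\Bigl(\frac1{5n}-\frac{Cn^{1/10}\ln^2n}{n^2}\Bigr)\Bigl(1-\sum t_i^2\Bigr)\ge\frac\beta{6n}.$$

To bound II, expand $\Lambda(Z)$ to first order about $T$. We have $Z-T=y(1-T)-wR\le n^{-1/2}$. In an ordinary scenario, (12) shows that the remainder is nonnegative unless $T\ge c\delta_j/2$. By Markov's inequality this event has probability at most $C/(n\delta_j)$. So the mean remainder is at least
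$$-C\delta_j^{-5/2}(y^2+w^2R^2)/n .$$
In the crash scenario the same argument, with threshold $\varepsilon/2$, gives the lower bound $-C\varepsilon^{-2}y^2\ln n/n$. The terms in $y^2$ therefore total at least $-n^{-3/4}y^2$.

Next, $wR_j\le4\gamma\delta_j^{3/2}\le\delta_j$ by (18), and $E_{\delta_j}\Lambda'(T)\le C\delta_j^{-3/2}/n$ by (12). Hence the linear and quadratic terms in $wR$ together are at least
$$-CwR_j\delta_j^{-3/2}/n=-C\gamma\pi w,$$
with $C$ independent of $\gamma$. Using (18), fix $\gamma$ so that this is at least $-\lambda w/2$.

Finally, $E|T-D_1|\le C\beta\ln n/n$. Replacing $y\Lambda'(T)(1-T)$ by $y\Lambda'(D_1)(1-D_1)$ thus changes the mean by at most $Cn^{-1/2}n^{1/10}\beta\ln n/n$. Altogether,
$$\mathrm{II}\ge\lambda w/2-n^{-3/4}y^2-o(1)\beta/n .$$

To bound III, put
$$\Xi(u)=\chi(D_1+u)-\chi(D_1)-u\chi'(D_1).$$
This is convex in $u$, with minimum 0 at $u=0$. In the crash scenario,
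$$Z-D_1=y(1-D_1)+(1-y)(T-D_1). \tag{20}$$
Since $T-D_1\le\sum_{i>1}t_iD_i$, independence and (16) give
$$E_*\chi'(D_1)(T-D_1)\ge-n^{-1/4}\beta E_*D=-o(1)\beta/n .$$
Combining the three bounds, we have
$$f-\frac1n\ge\frac\beta{7n}+\frac{\lambda w}2-n^{-3/4}y^2+\pi E_*\Xi(Z-D_1). \tag{21}$$

If $\beta\ge|y|/4$, then $2n^{-3/4}y^2\le8n^{-5/4}\beta\le\beta/(14n)$, and (7) follows from (21).

If $\beta<|y|/4$, then by (20) the difference $Z-D_1$ has the sign of $y$ and magnitude at least $|y|/4$. So $\Xi(Z-D_1)\ge\Xi(y/4)$. We show that
$$E_*\Xi(u)\ge cn^{-1/2}u^2,\qquad|u|\le n^{-1/2}. \tag{22}$$
The derivative of the left side has the sign of $u$, and its magnitude is
$$\int_0^1\sigma'(x)\,P_*(D\text{ lies between }x\eta\text{ and }x\eta-u)\,dx .$$
Keep only $x\ge\frac12$. By the density formula in (11), $D$ has density at least $cn^{-1/2}$ on $[\eta/4,2n^{-1/2}]$. If $u\le\eta$, the interval in question meets this range in length at least $|u|/4$. If $u>\eta$, its probability is at least $P_*(D\le\eta/2)\ge cn^{-1/4}$. In both cases the derivative has magnitude at least $cn^{-1/2}|u|$, which proves (22).

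The last term of (21) is therefore at least $2n^{-3/4}y^2$, and (7) again follows. The model is stable.

*Step 6. The deficit.* Take the market and equilibrium of Lemma 2. Nobody holds stock 0, so $\bar b'X\le1$. The portfolio divided equally between stocks 0 and 1 returns at least $\max\{R/2,1/8\}$. Since $\sum j\alpha_j\le1$,
$$\Gamma\ge(1-2\pi)\sum_j\alpha_j\ln\frac{R_j}2-2\pi\ln8\ge(1-2\pi)\ln(\pi n)-C.$$
With $\pi=300/\ln n$, the right side is $\ln n-\ln\ln n-O(1)$. ∎

Theorems 2 and 3 together answer Q2.

**COROLLARY 3.** *The supremum of $\Gamma$ over all markets, prizes and equilibria with $n$ players is $\ln n-\ln\ln n+O(1)$. The same is true if only finite markets, symmetric equilibria and a single loser are allowed.*

REMARK 2. The constants have not been optimized. The construction needs a very large $n$, and the number of stocks depends on $n$.

## 7. Example: Three investors and one prize.

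Let $n=3$ and let the winner take all. One of stocks 1, 2, 3, chosen uniformly at random, returns 0, and the other two return 1. Independently, stock 4 returns $0$, $\frac45$ or $2$ with probabilities $\frac12,\frac14,\frac14$. Player $i$ buys $U_i$ units of stock $i$, where the $U_i$ are independent and uniform on $[0,2]$. Each player wins with probability $\frac13$.

We claim that this is an equilibrium. Suppose player 1 holds $a=(a_1,a_2,a_3,w)$, and put
$$x_s=\tfrac12(a_1+a_2+a_3-a_s),\qquad V=\min\{wX_4/2,1\}.$$
If stock 1 fails, he wins with probability $\min\{x_1+V,1\}^2$. If stock $s\ne1$ fails, he wins with probability $\min\{x_s+V,1\}\le x_s+V$.

For $x\le1$, the quantity $\min\{x+V,1\}^2$ equals $x^2$ when $X_4=0$, and it is always at most $V^2+2x-x^2$. Its mean is therefore at most $x+EV^2$. This bound is trivial for $x>1$. So he wins with probability at most
$$\tfrac13\bigl[a_1+a_2+a_3+E(V^2+2V)\bigr].$$
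As a function of $w$, $E(V^2+2V)$ is convex on $[0,1]$ and on $[1,\frac52]$, and constant thereafter. Its values at $0,1,\frac52$ are $0,\ 0.99,\ 1.5$, so it never exceeds $w$. Thus the holding $a$ wins with probability at most $|a|/3$, and no policy does better than $\frac13$. The same applies to the other two players.

The aggregate portfolio returns $\frac23$ with certainty, whereas $EX_4=\frac7{10}$. By (1), it is not log optimal. Symmetry is therefore needed in parts (b) and (c) of Theorem 1.

## 8. Conclusions.

The agreement between winning and growing found by Bell and Cover holds for one equilibrium of every rank-order tournament. When the prizes are convex, it holds for every symmetric equilibrium.

When only last place matters, it can fail badly. For large $n$, identical investors who know the market can all refuse an outstanding stock, and their aggregate geometric mean return can fall short of the best by a factor of order $n/\ln n$. No prize schedule and no equilibrium does worse by more than a constant factor.

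We have not determined exactly which nonconvex prize schedules admit a symmetric equilibrium with $\Gamma>0$, nor the smallest number of players for which one exists.

## References

[1] Alpern, S. and Howard, J. V. (2017). Winner-Take-All Games: The Strategic Optimisation of Rank. *Oper. Res.* 65 1165–1176.

[2] Anderson, E. (2012). Ranking Games and Gambling: When to Quit When You're Ahead. *Oper. Res.* 60 1229–1244.

[3] Bell, R. M. and Cover, T. M. (1980). Competitive Optimality of Logarithmic Investment. *Math. Oper. Res.* 5 161–166.

[4] ——— and ——— (1988). Game-Theoretic Optimal Portfolios. *Management Sci.* 34 724–733.

[5] Breiman, L. (1961). Optimal Gambling Systems for Favorable Games. *Fourth Berkeley Symposium* 1 65–78.

[6] Feng, H. and Hobson, D. (2015). Gambling in Contests Modelled with Diffusions. *Decis. Econ. Finance* 38 21–37.

[7] Garivaltis, A. (2019). Game-Theoretic Optimal Portfolios in Continuous Time. arXiv:1906.02216.

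[8] Kelly, J. (1956). A New Interpretation of Information Rate. *Bell System Tech. J.* 35 917–926.

[9] Keynes, J. M. (1936). *The General Theory of Employment, Interest and Money.* Macmillan, London.

[10] Koutsoupias, E. and Papadimitriou, C. (1999). Worst-Case Equilibria. *Proc. STACS* 404–413.

[11] Myerson, R. (1993). Incentives to Cultivate Favored Minorities under Alternative Electoral Systems. *Amer. Political Sci. Rev.* 87 856–869.

[12] Nutz, M. and Zhang, Y. (2022). Reward Design in Risk-Taking Contests. *SIAM J. Financial Math.* 13 129–146.

[13] Ramdas, A. (2026). Competitive Optimality in Testing by Betting via Bell-Cover Randomization. arXiv:2609.35714.

[14] Roughgarden, T. (2015). Intrinsic Robustness of the Price of Anarchy. *J. ACM* 62, Article 32.

[15] Scharfstein, D. and Stein, J. (1990). Herd Behavior and Investment. *Amer. Econom. Rev.* 80 465–479.

[16] Seel, C. and Strack, P. (2013). Gambling in Contests. *J. Econom. Theory* 148 2033–2048.

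[17] Strack, P. (2016). Risk-Taking in Contests: The Impact of Fund-Manager Compensation on Investor Welfare. Working paper.

[18] Wagman, L. and Conitzer, V. (2012). Choosing Fair Lotteries to Defeat the Competition. *Internat. J. Game Theory* 41 91–129.
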